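\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\X}{{\bf X}}
\newcommand{\J}{{\bf J}}

\title{Edge-of-chaos of random autoencoders:\\ elementary proofs via sign flips and $\chi^2$ moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berlyand, Sarapin, Shmalo, Slavin and Sodin proved two theorems on autoencoders with Gaussian weights. The first locates the local edge-of-chaos (EoC), and the second bounds the global EoC from below. We give short, self-contained proofs of both.

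The local theorem, including the existence of the infinite-width limit, is derived from Gaussian integration by parts and the moments of the $\chi^2$ distribution. No result of Random Matrix Theory (RMT) is used. For deep networks the global theorem follows by flipping the signs of one neuron at a time. This also identifies the global EoC as $2/(1+\alpha^2)$, where $\alpha$ is the LeakyReLU slope. Bounded depths are covered by a half-page version of the original comparison argument.
\end{abstract}

\section{Introduction}

\subsection{Autoencoders and edge-of-chaos: what is known?}

An \emph{autoencoder} is a deep neural network that maps $\R^N$ to itself, usually through a narrower hidden layer. Such a map can be iterated, and one asks whether its fixed points attract. For random weights the answer depends on their variance, and the critical variance is called the \emph{edge-of-chaos}.

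Berlyand, Sarapin, Shmalo, Slavin and Sodin \cite{BSSSS} distinguish two versions of this notion. The \emph{local} EoC is governed by the norm of the Jacobian at one input. The \emph{global} EoC is governed by the largest norm of the output over unit inputs.

Their local proof passes through the limiting spectrum of the Jacobian. It takes a functional equation from work of Pastur and Slavin and finds the spectral edge by singularity analysis. It then excludes outliers using theorems of Paul--Silverstein and Couillet--Hachem. Their global proof uses the Sudakov--Fernique and Borell--TIS inequalities, once for ReLU and again for LeakyReLU. The purpose of this paper is to replace most of this machinery by direct arguments.

\subsection{Notation and main results}

Fix $0\le\alpha<1$ and let $\phi(x)=\max\{x,\alpha x\}$ act coordinatewise. The autoencoder with widths $n_1,\ldots,n_{L+1}$, where $n_1=n_{L+1}=N$, is the map $\X(s)=s^{(L)}$ given by
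\[
s^{(0)}=s,\qquad s^{(k)}=\phi\bigl(W^{(k)}s^{(k-1)}+b^{(k)}\bigr).
\]
The $n_{k+1}\times n_k$ matrix $W^{(k)}$ has $N(0,\sigma^2/n_k)$ entries with $\sigma>0$ fixed, the bias $b^{(k)}$ has $N(0,\tilde\sigma^2)$ entries, and all entries are independent. We write $\J(s)$ for the Jacobian of $\X$ at $s$. Without biases every neuron has a kink at the origin, so in that case $\J(s)$ is considered for $s\ne0$. Norms are Euclidean or operator norms, $\xi$ is a standard Gaussian variable, and
\[
a^2=\E\phi(\xi)^2=\frac{1+\alpha^2}{2},\qquad a>0.
\]

The first statement is \cite[Theorem 1.1]{BSSSS}, together with the value of the inner limit.

\begin{theorem}\label{thm:loc}
Let $\alpha=0$, let $n_k/N\to c_k\in(c,C)$ for $2\le k\le L$, where $C>c>0$, and put $c_1=c_{L+1}=1$. For any deterministic inputs $s=s_N\in\R^N$, almost surely
\begin{equation}\label{inner}
\lim_{N\to\infty}\|\J(s)\|^2=\Bigl(\frac{\sigma^2}{2}\Bigr)^L\min_{t>0}\frac{1+t}{t}\prod_{k=1}^L\Bigl(1+\frac{2t}{c_k}\Bigr),
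\end{equation}
and consequently
\begin{equation}\label{outer}
\lim_{L\to\infty}\lim_{N\to\infty}\frac1L\log\|\J(s)\|=\frac12\log\frac{\sigma^2}{2}.
\end{equation}
\end{theorem}

The second statement is \cite[Theorem 1.2]{BSSSS}, with its two cases written as one formula. Put $\Omega=\R^N_+$ and $\omega=1/\sqrt2$ if $\alpha=0$. Put $\Omega=\R^N$ and $\omega=1$ if $\alpha>0$.

\begin{theorem}\label{thm:glob}
Let $\tilde\sigma=0$ and $c_k=n_k/N\ge c>0$ for all $k$. Define $\beta$ by
\begin{equation}\label{beta}
\frac L\beta=\omega+\sum_{k=1}^{L-1}\sqrt{\omega^2+a^2\frac{c_{k+1}}{c_k}}+\frac a{\sqrt{c_L}}.
\end{equation}
For each $\varepsilon>0$ there is $\tilde c>0$, depending only on $\varepsilon/\sigma$ and $c$, such that
\[
\PP\Bigl\{\sup_{s\in\Omega,\ \|s\|=1}\|\X(s)\|\le\Bigl(\frac\sigma\beta+\varepsilon\Bigr)^L\Bigr\}\ge1-e^{-\tilde cNL}.
\]
\end{theorem}

For deep networks it is easier to prove more: the worst input behaves almost like a fixed one. Let $R=\max_{\|s\|=1}\|\X(s)\|$.

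\begin{theorem}\label{thm:sharp}
Let $\tilde\sigma=0$ and fix a unit vector $s_0$. For all widths and all $x>0$,
\begin{equation}\label{compare}
\PP\{R>2x\}\le3^N\,\PP\{\|\X(s_0)\|>x\}.
\end{equation}
If all $n_k\ge cN$, then for $0<\delta\le1$ and an absolute constant $K$,
\begin{equation}\label{tail}
\PP\{R>2(\sigma ae^\delta)^L\}\le3^Ne^{-c\delta^2NL/K}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Let $\tilde\sigma=0$ and all $n_k\ge cN$. If $\sigma^2<2/(1+\alpha^2)$ and $L$ is large, then with probability at least $1-e^{-\tilde cNL}$ we have $R<1$, and the fixed point $0$ attracts all of $\R^N$. Here $\tilde c>0$ and the required depth depend only on $\sigma,\alpha,c$. If $\sigma^2>2/(1+\alpha^2)$, then $\PP\{\|\X(s_0)\|>1\}\to1$ as $N\to\infty$, for every $L$.
\end{corollary}

Thus the global EoC at large depth is $2/(1+\alpha^2)$, and for ReLU it equals the local one. The lower bounds in \cite{BSSSS} are $1$ for ReLU and $2/(3+\alpha^2)$ for LeakyReLU.

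Section 2 proves Theorem~\ref{thm:sharp} and deduces Corollary~\ref{cor}, as well as Theorem~\ref{thm:glob} for $L\ge L_0(c)$. Section 3, which can be read independently, proves Theorem~\ref{thm:loc}. The method of Section 2 does not reach the constant \eqref{beta} at small depth, so the Appendix proves Theorem~\ref{thm:glob} for every $L$. The idea there is that of \cite{BSSSS}. We only shorten it and merge the two activations.

\section{Proof of Theorem~\ref{thm:sharp}}

\subsection{Auxiliary tool}

Write $A\preceq B$ if $\PP\{A>x\}\le\PP\{B>x\}$ for all $x$. The next lemma moves the nonlinearity from the signal to a test vector.

\begin{lemma}[Sign flip]\label{lem:flip}
Let $T\subset\R^m$ be compact and nonempty, and let $W$ be an $n\times m$ matrix with independent centered Gaussian entries. Let $v\in\R^n$ be independent of $W$, with a law invariant under sign changes of the coordinates. Then
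\[
\max_{u\in T}\,(v,\phi(Wu))\preceq\max_{u\in T}\,(\phi(v),Wu).
\]
\end{lemma}

\noindent\textit{Proof.}
Let $w_i$ be the rows of $W$. We replace the term $v_i\phi((w_i,u))$ by $\phi(v_i)(w_i,u)$ for one $i$ at a time. Let $h(u)$ be the current sum of the other terms, and let $f(u)=v_i(w_i,u)$. The flip $(v_i,w_i)\mapsto(-v_i,-w_i)$ preserves the joint law and changes neither $h$ nor $f$. On two outcomes exchanged by the flip, the $i$-th term is as follows:
\[
\begin{array}{l|cc}
 & v_i\ge0 & v_i\le0\\ \hline
\text{before replacement} & \max\{f,\alpha f\} & \min\{f,\alpha f\}\\
\text{after replacement} & f & \alpha f
\end{array}
\]
After the replacement the two maxima are $A=\max_T(h+f)$ and $B=\max_T(h+\alpha f)$. Before it, one equals $\max\{A,B\}$ and the other is at most $\min\{A,B\}$. So the number of these two outcomes on which the maximum exceeds $x$ does not decrease. Take expectations. \hfill$\square$

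\medskip
Replacing one coordinate at a time is the scheme of the Ledoux--Talagrand contraction principle \cite[Theorem 4.12]{LT}. Applying that principle layer by layer is standard in learning theory, see e.g.\ \cite{GRS}. Here the row $w_i$ is flipped together with $v_i$. This leaves $\phi(v)$ rather than $v$ on the right, and gains the factor $a$ in each layer.

\subsection{Outline of the proof}

\begin{itemize}
\item \textbf{Step 1:} Pass a random test vector backwards through the network to get \eqref{compare}.
\item \textbf{Step 2:} Bound the output at one input to get \eqref{tail}.
\item \textbf{Step 3:} Deduce Corollary~\ref{cor} and the deep case of Theorem~\ref{thm:glob}.
\end{itemize}

\subsection{Step 1: From all inputs to one input}

Let $\theta$ be uniform on the unit sphere of $\R^N$ and independent of the weights. Define $v_L=\theta$ and $v_{k-1}=(W^{(k)})^T\phi(v_k)$. Each $v_k$ is rotation invariant and independent of the first $k$ layers. Lemma~\ref{lem:flip}, applied conditionally on the first $k-1$ layers, gives $\max_{\|s\|=1}(v_k,s^{(k)})\preceq\max_{\|s\|=1}(v_{k-1},s^{(k-1)})$. Hence
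\begin{equation}\label{back}
\max_{\|s\|=1}(\theta,\X(s))\preceq\|v_0\|.
\end{equation}

A standard Gaussian matrix sends an independent vector $u$ to $\|u\|$ times a fresh standard Gaussian vector, and $\phi$ is positively homogeneous. So, with independent standard Gaussian $g_k\in\R^{n_k}$,
\begin{equation}\label{laws}
\|\X(s_0)\|\overset d=\prod_{k=1}^L\frac{\sigma\|\phi(g_{k+1})\|}{\sqrt{n_k}},\qquad
\|v_0\|\overset d=\frac{\sigma\|g_1\|\,\|\phi(\theta)\|}{\sqrt{n_1}}\prod_{k=2}^L\frac{\sigma\|\phi(g_k)\|}{\sqrt{n_k}}.
\end{equation}
These two laws coincide, because $\|g_1\|\theta$ is distributed as $g_{L+1}$.

The sphere is covered by at most $3^N$ balls of radius $1$ centered on it (take a maximal $1$-separated set and compare volumes). Therefore $\PP\{(\theta,u)\ge1/2\}\ge3^{-N}$ for every unit vector $u$. Taking $u$ along a longest output, we see that the left side of \eqref{back} exceeds $x$ with probability at least $3^{-N}\PP\{R>2x\}$. This proves \eqref{compare}.

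\subsection{Step 2: Tail bound at one input}

By \eqref{laws} and $n_1=n_{L+1}$, we have $\|\X(s_0)\|^2\overset d=(\sigma a)^{2L}Y_1\cdots Y_L$. Here the $Y_k$ are independent, and $Y_k$ is an average of $n_k$ independent copies of $\zeta=\phi(\xi)^2/a^2$. Since $\E\zeta=1$ and $0\le\zeta\le2\xi^2$, Taylor's formula gives an absolute $K\ge8$ such that $\E e^{\lambda(\zeta-1)}\le e^{K\lambda^2}$ for $0\le\lambda\le1/8$. For $q=\delta cN/K$ we obtain
\[
\E Y_k^q\le\E e^{q(Y_k-1)}\le e^{Kq^2/n_k}\le e^{\delta q}.
\]
Markov's inequality yields $\PP\{Y_1\cdots Y_L>e^{2\delta L}\}\le e^{-\delta qL}$. Together with \eqref{compare}, this is \eqref{tail}.

\subsection{Step 3: Consequences for deep networks}

If $\sigma a<1$, use \eqref{tail} with $\delta$ so small that $\sigma ae^\delta<1$, and note that $\|\X(s)\|\le R\|s\|$ for all $s$. If $\sigma a>1$, note that $Y_k\to1$ in probability. This proves Corollary~\ref{cor}.

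Next, the numbers $x_k=\sqrt{c_{k+1}/c_k}$ have product $1$, and $\omega\ge a$. Hence \eqref{beta} and the AM--GM inequality give $L/\beta\ge a\sum_{k=1}^L\sqrt{2x_k}\ge\sqrt2\,aL$. Also $2e^{L/4}\le2^{L/2}$ for $L\ge8$. So \eqref{tail} with $\delta=1/4$ proves Theorem~\ref{thm:glob} for $L\ge L_0(c)$, even with $\varepsilon=0$.

\section{Proof of Theorem~\ref{thm:loc}}

Given dimensions $m_0,\ldots,m_L$, let $G_k$ be independent $m_k\times m_{k-1}$ matrices with independent $N(0,1/N)$ entries. Put $P=G_L\cdots G_1$, with $P=0$ if a dimension vanishes. We need two propositions.

\begin{proposition}[Removing the activation]\label{pro:red}
Let $\alpha=0$. Take $m_0=N$ and independent $m_k\sim\mathrm{Bin}(n_{k+1},1/2)$, $1\le k\le L$. Then $\|\J(s)\|^2$ has the same law as $\|P\|^2\prod_{k=1}^L(\sigma^2N/n_k)$.
\end{proposition}

\begin{proposition}[Norm of a Gaussian product]\label{pro:norm}
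If the dimensions are deterministic and $m_k/N\to\gamma_k\in(0,\infty)$, then almost surely
\[
\|P\|^2\to\mu:=\min_{t>0}f(t),\qquad f(t)=\frac1t\prod_{k=0}^L(\gamma_k+t).
\]
\end{proposition}

To deduce the theorem, realize the models of Proposition~\ref{pro:red} independently for different $N$. By Hoeffding's inequality, $m_k/N\to c_{k+1}/2$ almost surely for $k\ge1$. Conditioning on the dimensions and applying Proposition~\ref{pro:norm}, we get \eqref{inner} for these independent copies. By the second Borel--Cantelli lemma the probabilities of any fixed deviation are then summable, so \eqref{inner} holds under every joint law.

The minimum in \eqref{inner} is at least $1$, and the choice $t=1/L$ shows that it is at most $(L+1)e^{2/\min\{c,1\}}$. This gives \eqref{outer}.

\begin{remark}
The edge formula in \cite[Proposition 3.1]{BSSSS} has $c_k$ where \eqref{inner} has $1/c_k$. The two agree for equal widths, and the difference does not affect \eqref{outer}.
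\end{remark}

\subsection{Proof of Proposition~\ref{pro:red}}

This symmetry is due to Hanin and Nica \cite[Proposition 2]{HN}. We include a proof. Let $J_k$ be the Jacobian of $s^{(k)}$ at $s$, with $J_0=I$. Condition on the first $k-1$ layers, and let $w_i,b_i$ be the rows and biases of layer $k$.

If $\tilde\sigma>0$ or $s^{(k-1)}\ne0$, the preactivations are almost surely nonzero, and the chain rule gives
\[
J_k^TJ_k=\sum_{i=1}^{n_{k+1}}{\bf1}\{(w_i,s^{(k-1)})+b_i>0\}\,\eta_i\eta_i^T,\qquad
\eta_i=J_{k-1}^Tw_i\sim N\Bigl(0,\frac{\sigma^2}{n_k}J_{k-1}^TJ_{k-1}\Bigr).
\]
The flip $(w_i,b_i)\mapsto(-w_i,-b_i)$ reverses the indicator and preserves $\eta_i\eta_i^T$. Hence the indicators are fair coins independent of these matrices, and $J_k^TJ_k$ is conditionally distributed as $\sum_{i\le m_k}\eta_i\eta_i^T$. If $\tilde\sigma=0$ and $s^{(k-1)}=0$, then almost surely an earlier layer had only strictly negative preactivations. Then $J_{k-1}=J_k=0$ and the same description holds.

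The Gram matrices of the partial products of the matrices $\sigma\sqrt{N/n_k}\,G_k$ start from $I$ and evolve by the same Markov rule. The proposition follows.

\subsection{Proof of Proposition~\ref{pro:norm}}

\subsubsection{Outline of the proof}

\begin{itemize}
\item \textbf{Step 1:} Bound $\|P\|$ from above by a ratio of $\chi^2$ moments.
\item \textbf{Step 2:} Bound $\|P\|$ from below by showing that a series of trace moments diverges.
\end{itemize}

The limit itself is known. The limiting spectrum is described in \cite{AGT,BJLNS}, and convergence of norms belongs to the theory of strong asymptotic freeness \cite{HT,Sch}. The closest elementary treatment is that of Nait Saada and Naderi \cite{NN}, for square factors. It imports both the limiting spectrum and an exact finite-$N$ moment formula from \cite{AIK}. We need neither.

Step 1 uses the familiar rotation that produces $\chi$ variables (cf.\ \cite{Sil}), and it ends with high moments as in \cite{Gem}. Its key point, which we have not seen used for this purpose, is to enlarge every dimension by one so that an expectation factorizes. Step 2 is a one-sided form of the usual Schwinger--Dyson recursion.

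\subsubsection{Step 1: Upper bound}

Let $\widehat P=\widehat G_L\cdots\widehat G_1$ be the same kind of product with dimensions $m_k+1$. Let $g$ be an independent standard Gaussian vector, and put $q=\|\widehat Pg\|^2$. Successively choose orthonormal bases whose first vectors point along $g,\ \widehat G_1g,\ \widehat G_2\widehat G_1g,\ldots$, each basis being a function of that vector. The choice of the $k$-th basis involves $\widehat G_k$ only through its first column in the preceding basis. So by rotation invariance, in these bases
\[
g=\begin{pmatrix}\chi_0\\0\end{pmatrix},\qquad
\widehat G_k=\begin{pmatrix}\chi_k/\sqrt N&*\\0&G_k\end{pmatrix}.
\]
Here all $\chi_k$ and $G_k$ are independent, the $G_k$ have the law above, and $\chi_k^2$ is chi-squared with $m_k+1$ degrees of freedom. The lower right block of $\widehat P$ is $P$. Thus
\begin{equation}\label{indep}
\|P\|\le\|\widehat P\|,\qquad\text{and}\qquad q=N^{-L}\chi_0^2\cdots\chi_L^2\ \text{ is independent of }P.
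\end{equation}
Since $\E\chi_k^{2l+2}=(m_k+1+2l)\,\E\chi_k^{2l}$, we have for $l\ge1$
\begin{equation}\label{ratio}
\frac{\E q^{l+1}}{\E q^l}=2l\,f_N\Bigl(\frac{2l}N\Bigr),\qquad f_N(t):=\frac1t\prod_{k=0}^L\Bigl(\frac{m_k+1}N+t\Bigr).
\end{equation}

Now return to the original bases, fix $\widehat P$, and average over $g$ only. Write $q=\lambda\xi^2+r$, where $\lambda=\|\widehat P\|^2$, $\xi$ is the component of $g$ along a top singular vector, and $r\ge0$ is independent of $\xi$. Integration by parts in $\xi$ gives
\[
\E_g\,\xi^2q^l=\E_g\,q^l+2l\lambda\,\E_g\,\xi^2q^{l-1}.
\]
Let $p,j\ge1$ be integers. Keep only the second term for $l=p+j-1,\ldots,p+1$, and only the first for $l=p$. This gives
\[
\E_g\,q^{p+j}\ge\lambda\,\E_g\,\xi^2q^{p+j-1}\ge\lambda^j\,\E_g\,q^p\prod_{l=p+1}^{p+j-1}2l.
\]
Average over $\widehat P$. By \eqref{indep}, $\E\{\lambda^jq^p\}\ge\E\|P\|^{2j}\,\E q^p$, so \eqref{ratio} yields
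\begin{equation}\label{moment}
\E\|P\|^{2j}\le2p\prod_{l=p}^{p+j-1}f_N\Bigl(\frac{2l}N\Bigr).
\end{equation}

Let $t_*$ minimize $f$, and take $p=\lceil t_*N/2\rceil$, $j=\lceil\sqrt N\rceil$. The right side of \eqref{moment} is then $(\mu+o(1))^j$. By Markov's inequality and the Borel--Cantelli lemma, $\limsup\|P\|^2\le\mu$ almost surely. The case $L=1$ also shows that every fixed moment of $\|G_k\|$ stays bounded as $N\to\infty$.

\subsubsection{Step 2: Lower bound}

Put $M=P^TP$, $P_k=G_k\cdots G_1$ and $Q_k=G_L\cdots G_{k+1}$, empty products being identities. For $p\ge0$ define
\[
\tau_p=\frac1N\Tr M^p,\qquad u_{k,p}=\frac1N\Tr\bigl(P_kM^pP_k^T\bigr),
\]
so that $u_{0,p}=\tau_p$ and $u_{L,p}=\tau_{p+1}$. These are polynomials with nonnegative coefficients in the Gaussian entries. Any two such polynomials satisfy
\begin{equation}\label{pos}
\E\{FF'\}\ge\E F\,\E F'\ge0,
\end{equation}
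as one checks on monomials using $\E\xi^{i+j}\ge\E\xi^i\,\E\xi^j\ge0$.

Write $Nu_{k,p}=\Tr(G_kH)$ with $H=P_{k-1}M^pP_{k-1}^TG_k^T$, and integrate by parts:
\[
\E\Tr(G_kH)=\frac1N\sum_{i,l}\E\,\frac{\partial H_{li}}{\partial(G_k)_{il}}.
\]
Occurrences of $G_k$ in $H$ contribute nonnegative amounts by \eqref{pos}, and we discard them. An occurrence of $G_k^T$, say $H=AG_k^TB$, contributes $N^{-1}\E\{\Tr A\,\Tr B\}$. For the final factor of $H$ we have $\Tr A=Nu_{k-1,p}$ and $\Tr B=m_k$. For the occurrence in the $j$-th copy of $M$ from the right,
\[
A=P_{k-1}M^{p-j}P_{k-1}^T,\qquad B=Q_k^TPM^{j-1}P_k^T,\qquad\Tr B=\Tr M^j.
\]
Using \eqref{pos} again, we get
\begin{equation}\label{rec}
\E u_{k,p}\ge\frac{m_k}N\,\E u_{k-1,p}+\sum_{j=1}^p\E\tau_j\,\E u_{k-1,p-j}.
\end{equation}

Fix $z>1/\mu$ and consider the following sums, with values in $[0,\infty]$:
\[
y=\sum_{p\ge1}z^p\liminf_{N\to\infty}\E\tau_p,\qquad U_k=\sum_{p\ge0}z^p\liminf_{N\to\infty}\E u_{k,p}.
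\]
We have $U_0=\gamma_0+y$ and $zU_L=y$, while \eqref{rec} gives $U_k\ge(\gamma_k+y)U_{k-1}$. Therefore
\[
y\ge z\prod_{k=0}^L(\gamma_k+y)>0.
\]
If $y$ were finite, this would give $1\ge zf(y)\ge z\mu>1$. So $y=\infty$.

It remains to remove the expectations. The Gaussian Poincar\'e inequality states that $\operatorname{Var}F\le N^{-1}\E\|\nabla F\|^2$ for a polynomial $F$ in independent $N(0,1/N)$ variables. The gradient of $\tau_p$ in $G_k$ is $2pN^{-1}Q_k^TPM^{p-1}P_{k-1}^T$, whose squared Hilbert--Schmidt norm is at most $4p^2N^{-2}m_k\max_i\|G_i\|^{4Lp-2}$. By the last sentence of Step 1, $\operatorname{Var}\tau_p=O(N^{-2})$. Hence $\tau_p-\E\tau_p\to0$ almost surely for every $p$. Since $\tau_p\le(m_0/N)\|P\|^{2p}$, almost surely
\[
\infty=y\le\gamma_0\sum_{p\ge1}\Bigl(z\liminf_{N\to\infty}\|P\|^2\Bigr)^p.
\]
Thus $\liminf\|P\|^2\ge1/z$. Letting $z\downarrow1/\mu$ proves Proposition~\ref{pro:norm}, and with it Theorem~\ref{thm:loc}.

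\section{Appendix}

\subsection*{Proof of Theorem~\ref{thm:glob} at arbitrary depth}

We condense the argument of \cite{BSSSS}. It needs two classical facts about centered, almost surely bounded Gaussian processes $A_u,B_u$ \cite[Chapter 2]{AT}.
\begin{itemize}
\item \emph{Sudakov--Fernique:} if $\E(A_u-A_{u'})^2\le\E(B_u-B_{u'})^2$ for all $u,u'$, then $\E\sup A\le\E\sup B$.
\item \emph{Borell--TIS:} if $\E A_u^2\le V$ for all $u$, then $\PP\{\sup A>\E\sup A+t\}\le e^{-t^2/(2V)}$ for $t>0$.
\end{itemize}

Let $u_k$, $0\le k\le L$, range over the unit vectors of $\R^{n_{k+1}}$, restricted to nonnegative ones if $\alpha=0$. Put
\[
Z=\max_{u_0,\ldots,u_L}\sum_{k=1}^L\bigl(W^{(k)}u_{k-1},\phi(u_k)\bigr).
\]
For a unit $s\in\Omega$ with $\X(s)\ne0$, take $u_k=s^{(k)}/\|s^{(k)}\|$. Since $(x,\phi(\phi(x)))=\|\phi(x)\|^2$, the $k$-th summand equals $\|s^{(k)}\|/\|s^{(k-1)}\|$. So $\|\X(s)\|^{1/L}\le Z/L$ by AM--GM. By Borell--TIS with $V=\sigma^2L/(cN)$, the theorem holds with $\tilde c=c\varepsilon^2/(2\sigma^2)$ once we show that $\E Z\le\sigma L/\beta$.

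For unit $u,u'$ and $\|v\|,\|v'\|\le1$,
\[
\|u-u'\|^2+\|v-v'\|^2-\|u\otimes v-u'\otimes v'\|^2=2\bigl(1-(u,u')\bigr)\bigl(1-(v,v')\bigr)\ge0.
\]
So Sudakov--Fernique lets us replace the $k$-th summand by $\sigma n_k^{-1/2}[(g_{k-1},u_{k-1})+(h_k,\phi(u_k))]$, with independent standard Gaussian vectors $g_k,h_k\in\R^{n_{k+1}}$. The maximum now splits over $k$. Put $p=\sigma/\sqrt{n_{k+1}}$ and $q=\sigma/\sqrt{n_k}$, except that $p=0$ for $k=L$ and $q=0$ for $k=0$. Write $u_k=u_+-u_-$ in positive and negative parts. The terms containing $u_k$ add up to
\[
(pg_k+qh_k,u_+)-(pg_k+\alpha qh_k,u_-)\le\bigl(\|(pg_k+qh_k)_+\|^2+\|(pg_k+\alpha qh_k)_-\|^2\bigr)^{1/2}.
\]
If $\alpha=0$, then $u_-=0$ and we omit the second square. In both cases the right side has second moment $n_{k+1}(\omega^2p^2+a^2q^2)$. The square roots of these numbers sum to $\sigma L/\beta$ by \eqref{beta}, which completes the proof.

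\begin{thebibliography}{99}

\bibitem{AT} R. Adler, J. Taylor, \emph{Random Fields and Geometry}, Springer, 2007.

\bibitem{AIK} G. Akemann, J. Ipsen, M. Kieburg, Products of rectangular random matrices: singular values and progressive scattering, \emph{Phys. Rev. E} 88 (2013), 052118.

\bibitem{AGT} N. Alexeev, F. G\"otze, A. Tikhomirov, On the asymptotic distribution of singular values of products of large rectangular random matrices, arXiv:1012.2586.

\bibitem{BSSSS} L. Berlyand, R. Sarapin, Y. Shmalo, V. Slavin, S. Sodin, Randomly initialized autoencoders: fixed points and edge-of-chaos, arXiv:2608.14638.

\bibitem{BJLNS} Z. Burda, A. Jarosz, G. Livan, M. Nowak, A. Swiech, Eigenvalues and singular values of products of rectangular Gaussian random matrices, arXiv:1007.3594.

\bibitem{Gem} S. Geman, A limit theorem for the norm of random matrices, \emph{Ann. Probab.} 8 (1980), 252--261.

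\bibitem{GRS} N. Golowich, A. Rakhlin, O. Shamir, Size-independent sample complexity of neural networks, \emph{COLT} 2018.

\bibitem{HT} U. Haagerup, S. Thorbj{\o}rnsen, A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group, \emph{Ann. of Math.} 162 (2005), 711--775.

\bibitem{HN} B. Hanin, M. Nica, Products of many large random matrices and gradients in deep neural networks, \emph{Comm. Math. Phys.} 376 (2020), 287--322.

\bibitem{LT} M. Ledoux, M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{NN} T. Nait Saada, A. Naderi, A simple proof of almost sure convergence for the largest singular value of a product of Gaussian matrices, arXiv:2409.20180.

\bibitem{Sch} H. Schultz, Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases, \emph{Probab. Theory Related Fields} 131 (2005), 261--309.

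\bibitem{Sil} J. Silverstein, The smallest eigenvalue of a large dimensional Wishart matrix, \emph{Ann. Probab.} 13 (1985), 1364--1368.

\end{thebibliography}

\end{document}
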